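# A SHORT CONVERGENCE PROOF FOR A PROJECTION ALGORITHM FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matioli, Sosa and Yuan (2009) proposed a successive projection algorithm for Generalized Nash Equilibrium Problems with a shared closed convex feasible set and continuously differentiable losses, each pseudo-convex in its player's own variable. A shorter, self-contained proof of their convergence theorem is given under the same hypotheses. One inequality replaces the passage to the limit in the auxiliary sequence, and the iterates are not required to be feasible. Two examples show that the iterates can leave the feasible set, and that they can stay bounded in a game without solutions.

*Key words and phrases.* Generalized Nash equilibrium, relaxed projections, Minty inequality.

## 1. Introduction

In a Generalized Nash game, the strategies open to a player are restricted by the choices of the others. We treat the case in which all restrictions come from one nonempty closed convex set $K\subset\mathbb{R}^n$, and we keep the notation of Matioli, Sosa and Yuan [8].

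Player $i\in I=\{1,\dots,N\}$ controls the block $x_i\in\mathbb{R}^{n_i}$ of the vector $x\in\mathbb{R}^n$. Replacing this block by $\rho$ gives a vector denoted by $x(i,\rho)$, and we put $K_i(x)=\{\rho : x(i,\rho)\in K\}$. The loss $h_i$ of player $i$ is continuously differentiable on an open set containing $K$, and $\nabla_i h_i$ is its gradient with respect to $x_i$. Each $h_i$ is assumed pseudo-convex in $x_i$, so that for $x\in K$ and $\rho\in K_i(x)$,

$$\langle\nabla_i h_i(x),\rho-x_i\rangle\ge 0\quad\Longrightarrow\quad h_i(x(i,\rho))\ge h_i(x). \tag{1}$$

The Generalized Nash Equilibrium Problem (GNEP) asks for a point $\bar x\in K$ such that

$$h_i(\bar x)\le h_i(\bar x(i,\rho))\quad\text{for all } i\in I,\ \rho\in K_i(\bar x). \tag{2}$$

See [5] for a survey.

The algorithm of [8] adapts a method of Iusem and Sosa [7] to this problem. Its convergence theorem, [8, Theorem 3.4], is Theorem 3.4 below. The only earlier proof known to us is the original one. It relies on a lemma about moving balls and a lemma about the generated sequences, and then passes to the limit in both the iterates and the auxiliary points. Here the auxiliary points are eliminated before any limit is taken, by bounding the violation of a constraint by the length of the projection step.

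That device is not new. It appears in [2, proof of Theorem 3.14] for finitely many convex constraints, and in [3, Lemma 4.3] for monotone variational inequalities. Those papers treat different algorithms, in which the violation is measured globally. Our contribution is to show that the device also handles the local search of [8], and shortens its analysis. The remaining ingredients are Minty's segment argument [9] and the Fejér inequality for relaxed projections [1]. Both are classical, both occur in [8], and both are proved below.

Section 2 relates local minimizers to equilibria. Section 3 contains the algorithm, the theorem and a comparison of the two proofs. Section 4 gives the examples.

## 2. Previous results

For $y\in K$ and $x\in\mathbb{R}^n$, let

$$F(y)=[\nabla_i h_i(y)]_{i\in I},\qquad f(y,x)=\langle F(y),y-x\rangle,\qquad L_f(y)=\{x\in K: f(y,x)\ge 0\}.$$

The set $L_f(y)$ is closed and convex, and it contains $y$ because $f(y,y)=0$. Since $F$ is continuous and $K$ is closed, $F$ is bounded on bounded subsets of $K$.

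We write $B$ and $\bar B$ for open and closed Euclidean balls. The orthogonal projection $P_C$ onto a nonempty closed convex set $C$ satisfies

$$\langle x-P_C(x),\,z-P_C(x)\rangle\le 0\quad\text{for all } x\in\mathbb{R}^n,\ z\in C. \tag{3}$$

The following is [8, Lemma 2.3]. For the step from the variational inequality to the GNEP, see also [4].

**Lemma 2.1.** *Let $x^*\in K$ be a local minimizer of $f(\cdot,x^*)$ over $K$. Then $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in K$, and $x^*$ solves the GNEP.*

*Proof.* Fix $y\in K$ and put $y_t=x^*+t(y-x^*)$. For small $t>0$,

$$0=f(x^*,x^*)\le f(y_t,x^*)=t\,\langle F(y_t),y-x^*\rangle .$$

Divide by $t$ and let $t\downarrow 0$ to get the first claim. Taking $y=x^*(i,\rho)$ with $\rho\in K_i(x^*)$ and applying (1) gives (2). □

## 3. The Algorithm

The parameters are those of [8]: a constant $\alpha\in(0,1)$, relaxation factors $\lambda_m\in[\alpha,2-\alpha]$, positive tolerances $\varepsilon_m\downarrow0$, and radii $\delta_m>\alpha$ with $\delta_m\uparrow\delta<\infty$.

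**Algorithm 3.1** ([8]). Start from $x^0\in K$. For $m=0,1,2,\dots$:

a) Select $y^m\in K\cap\bar B(x^m,\delta_m)$ such that

$$f(y^m,x^m)\le f(y,x^m)+\varepsilon_m\quad\text{for all } y\in K\cap\bar B(x^m,\delta_m). \tag{4}$$

b) Set

$$r^m=P_{L_f(y^m)}(x^m)-x^m,\qquad x^{m+1}=x^m+\lambda_m r^m. \tag{5}$$

In [8] the iterates are taken to lie in $K$, but (5) does not guarantee this when $\lambda_m>1$ (see Example 4.1). The algorithm can nevertheless always be continued.

**Proposition 3.2.** *Every step of Algorithm 3.1 can be carried out.*

*Proof.* Suppose that the compact set $K\cap\bar B(x^m,\delta_m)$ is nonempty, as it is for $m=0$. By continuity $y^m$ exists, and then (5) defines $x^{m+1}$. Since $y^m\in L_f(y^m)$, we have $\|r^m\|\le\|y^m-x^m\|\le\delta_{m+1}$. Hence the point $x^m+r^m\in K$ lies at distance $|\lambda_m-1|\,\|r^m\|\le\delta_{m+1}$ from $x^{m+1}$, and induction applies. □

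From now on, $\{x^m\}$, $\{y^m\}$ and $\{r^m\}$ come from an arbitrary run of Algorithm 3.1, under the hypotheses of Section 1.

**Lemma 3.3.** *If $r^m\to0$, then each cluster point $x^*$ of $\{x^m\}$ lies in $K$ and minimizes $f(\cdot,x^*)$ over $K\cap B(x^*,\delta)$.*

*Proof.* Restrict $m$ to a subsequence along which $x^m\to x^*$. Then $x^*=\lim\,(x^m+r^m)\in K$. Also $F(y^m)$ stays bounded, because $\|y^m-x^m\|\le\delta$.

Fix $y\in K$ with $\|y-x^*\|<\delta$. Since $x^m\to x^*$ and $\delta_m\to\delta$, we have $\|y-x^m\|<\delta_m$ for large $m$. For such $m$, the inclusion $x^m+r^m\in L_f(y^m)$ and (4) give

$$\langle F(y^m),r^m\rangle\ \le\ f(y^m,x^m)\ \le\ f(y,x^m)+\varepsilon_m. \tag{6}$$

The left side tends to $0=f(x^*,x^*)$, and the right side tends to $f(y,x^*)$. □

**Theorem 3.4.**

i) *Suppose that, for some $M$, the sets $L_f(y^m)$ with $m>M$ have a common point. Then each cluster point $x^*$ of $\{x^m\}$ lies in $K$ and is a local minimizer of $f(\cdot,x^*)$ over $K$. In fact it is a minimizer over $K\cap B(x^*,\delta)$.*

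ii) *Whenever $\{x^m\}$ converges, the same conclusion holds for its limit $x^*$.*

iii) *When the GNEP has no solution, $\{x^m\}$ does not converge.*

*Proof.* For i) and ii) it suffices, by Lemma 3.3, to show that $r^m\to0$.

i) Let $z$ be a common point and let $m>M$. By (3), $\langle r^m,z-x^m\rangle\ge\|r^m\|^2$. Since $\lambda_m(2-\lambda_m)\ge\alpha^2$,

$$\|x^m-z\|^2-\|x^{m+1}-z\|^2=2\lambda_m\langle r^m,z-x^m\rangle-\lambda_m^2\|r^m\|^2\ \ge\ \alpha^2\|r^m\|^2. \tag{7}$$

The left side telescopes, so $\sum_m\|r^m\|^2<\infty$.

ii) By (5), $\alpha\|r^m\|\le\|x^{m+1}-x^m\|\to0$.

iii) By ii) and Lemma 2.1, a limit would solve the GNEP. □

The statement in [8] adds to iii), without proof, that the sequence may still be bounded. Example 4.2 confirms this.

**Remark 3.5.** The argument dispenses with the following parts of the original proof.

1. The four-part lemma on moving balls [8, Lemma 3.1] is not needed, because the test point $y$ is fixed first.
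2. Of the three conclusions of [8, Lemma 3.3], only $r^m\to0$ is used.
3. No convergent subsequence of $\{y^m\}$ is extracted and no joint continuity of $f$ is invoked, because the middle term of (6) is discarded.
4. Feasibility of $x^m$ is never used.

In particular, the proof of i) and ii) uses nothing about $F$ except its boundedness on bounded subsets of $K$. It holds word for word for any such map, continuous or not, in any real Hilbert space, with limits and cluster points taken in norm. The original limiting argument is not available in that setting.

The two corollaries in [8] follow quickly. In the second, a standard Fejér argument (see [1, Theorem 2.16]) also gives convergence of the whole sequence. Recall that $F$ is *pseudomonotone* on $K$ if, for $x,y\in K$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

**Corollary 3.6.**

a) *If $\bigcap_{y\in K}L_f(y)\neq\emptyset$, then $\{x^m\}$ is bounded and all its cluster points solve the GNEP.*

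b) *If $F$ is pseudomonotone on $K$ and one of $\{x^m\}$, $\{y^m\}$ is bounded, then $\{x^m\}$ converges to a solution of the GNEP.*

*Proof.* a) Boundedness follows from (7). The rest follows from Theorem 3.4 i) and Lemma 2.1.

b) Both sequences are bounded, since $\|y^m-x^m\|\le\delta$. The Hartman–Stampacchia theorem [6] states that, for a continuous map $F$ from a nonempty compact convex set $C\subset\mathbb{R}^n$ to $\mathbb{R}^n$, some $z\in C$ satisfies $\langle F(z),y-z\rangle\ge0$ for all $y\in C$. Take for $C$ the closed convex hull of $\{y^m\}$. By pseudomonotonicity, $z$ lies in every $L_f(y^m)$.

Let $x^*$ be a cluster point of $\{x^m\}$. By Theorem 3.4 i) and Lemma 2.1, it solves the GNEP and satisfies $\langle F(x^*),y^m-x^*\rangle\ge0$ for all $m$. So $x^*$ also lies in every $L_f(y^m)$. By (7), $\|x^m-x^*\|$ is nonincreasing. It tends to zero along a subsequence, hence $x^m\to x^*$. □

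## 4. Numerical Examples

Both examples are computed exactly.

**Example 4.1** (an infeasible iterate). Take one player, $K=[0,\infty)$ and $h_1(x)=x$. Then $f(y,x)=y-x$ and $L_f(y)=[0,y]$, so the hypothesis of Theorem 3.4 i) holds. Let $\alpha=1/2$, $\delta_0=1$, $\lambda_0=3/2$ and $x^0=1$. Exact minimization in (4) gives $y^0=0$. Thus $r^0=-1$ and $x^1=-1/2\notin K$.

**Example 4.2** (bounded iterates without solutions). Take three players with scalar strategies, $K=\mathbb{R}^3$, and

$$h_1(x)=2x_1x_3,\qquad h_2(x)=x_2(1-x_3^2),\qquad h_3(x)=0.$$

Each loss is linear in its player's variable. A solution would require both $2x_3=0$ and $1-x_3^2=0$, so there is none.

Here $F(y)=(2y_3,\,1-y_3^2,\,0)$ and $\|F(y)\|=1+y_3^2$. Suppose that $x_3=0$ and $\|y-x\|\le\sqrt2$, and put $s=y_3^2$. The Cauchy–Schwarz inequality in the first two coordinates gives

$$f(y,x)^2\le(1+s)^2(2-s)=4-(s-1)^2(s+2)\le4. \tag{8}$$

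With $\tau_m=(m+2)/(m+3)$, choose the admissible parameters

$$\alpha=\tfrac12,\qquad\lambda_m=1/\tau_m,\qquad\varepsilon_m=2(1-\tau_m),\qquad\delta_m=\sqrt{1+\tau_m^2}\ \uparrow\ \sqrt2 .$$

Suppose that $x^m=\sigma(\tfrac12,0,0)$ with $\sigma=\pm1$, and select $y^m=x^m+\sigma(-\tau_m,0,1)$. Then

$$\|y^m-x^m\|=\delta_m,\qquad F(y^m)=(2\sigma,0,0),\qquad f(y^m,x^m)=-2\tau_m=-2+\varepsilon_m,$$

so (4) holds by (8). Since $L_f(y^m)=\{x:\sigma x_1\le\tfrac12-\tau_m\}$, we get $r^m=-\sigma(\tau_m,0,0)$ and $x^{m+1}=-x^m$. Started at $x^0=(\tfrac12,0,0)$, this run alternates between two points.
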